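# Sharp Bounds for the Standard Forms of a Monotone Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible mixed monotone linear complementarity problem (LCP) with $n$ complementary pairs becomes a standard LCP when its free variables are eliminated and some pairs are swapped. We ask how small the resulting matrix can be made by the choice of swap. We show that one swap gives entries of magnitude at most $2$, spectral norm at most $\cot(\pi/4n)$, and $k\times k$ minors whose squares sum to at most $\binom{2n}{2k}$ for every $k$. Murty's triangular matrix shows that all these bounds are sharp, and up to symmetry it is the only worst case for the spectral norm. The spectral bound can be met in strongly polynomial time, whereas meeting the entry bound is PLS-complete. After a suitable swap, conjugate gradients in exact arithmetic solve the interior-point Newton equations at any positive iterate to relative error $\epsilon$ in $O(\sqrt{n\log(2/\epsilon)})$ iterations, whatever the data.

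## 1 Introduction

In the mixed monotone linear complementarity problem, we are given a positive semidefinite (p.s.d.) matrix $Q$, not necessarily symmetric, and seek $x,y\in\mathbb R^n$ and a free vector $z$ with

$$\begin{bmatrix}y\\0\end{bmatrix}=Q\begin{bmatrix}x\\z\end{bmatrix}+\begin{bmatrix}q_1\\q_2\end{bmatrix},\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

Let $\mathcal A$ be the affine set of pairs $(x,y)$ that satisfy the linear equations for some $z$. Wright [20, Theorem 6.3] proved that if $\mathcal A$ contains a nonnegative pair, it is the graph of a maximal monotone operator. By a theorem of Güler [8], we can then exchange $x_i$ with $y_i$ for the indices in some set $S$ and obtain a *standard form*

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0, \tag{2}$$

with $M$ p.s.d. Wright used this reduction to transfer the analysis of a path-following algorithm from (2) to (1).

For that purpose it is enough that one standard form exists. There may be as many as $2^n$, however, and their matrices can differ enormously in size. This size enters the conditions on the starting point in [20, (18)]. After scaling, it also governs the conditioning of the Newton equations. How small can $M$ always be made, and which problem is the worst?

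The answer is given by the matrix

$$U=\begin{bmatrix}1&2&\cdots&2\\&1&\ddots&\vdots\\&&\ddots&2\\&&&1\end{bmatrix}, \tag{3}$$

which Murty [12] used, with the indices reversed, to show that complementary pivoting can take exponentially many steps. We prove that every feasible problem (1) has a standard form that is no larger than $U$ in all of the following senses at once:

- its largest entry;
- every operator norm between $\ell_p$ spaces;
- every elementary symmetric function of its squared singular values;
- every Schatten norm of exponent at most $2$.

No swap improves $U$ in any of these senses. The third bound implies that the $k$-th singular value of $M$ is at most $3n/k$, and this decay leads to our bound for conjugate gradients.

The existence of standard forms is treated further in [2]. Recent work on reformulation [6] concerns the handicap, which is zero for all the problems considered here. The results closest to ours are entry bounds for subspaces with a symmetry. Knuth [9] showed that a matrix of full row rank has a basis whose tableau has entries of magnitude at most $1$; this covers linear programming (LP). Mehrmann and Poloni [10] obtained the constant $\sqrt2$ for Lagrangian subspaces, and Poloni and Strabić [15] improved it for semidefinite ones. O'Dorney [13], answering a question of Kahan, obtained the constant $1$ in the skew-symmetric case. From this line of work we take the idea of maximizing a determinant. A general monotone problem has none of these symmetries, and we know of no earlier sharp bounds for it.

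In LP, choosing a swap for the Newton equations amounts to basis preconditioning. Monteiro, O'Neal, and Tsuchiya [11] bounded the resulting condition number in terms of the constraint matrix. Bases of locally maximum volume [3, 17] give a preconditioned normal matrix with condition number and trace $O(n^2)$. At fixed accuracy, the trace argument of Spielman and Woo [18] then gives $O(n^{2/3})$ conjugate gradient iterations. We obtain $O(n^{1/2})$ for all monotone problems, and show that this order cannot be improved for that class. We do not claim that our bounds are sharp within the subclasses of linear or quadratic programs.

Section 2 assigns a volume to each swap and describes the standard forms of $U$. The sharp bounds are proved in Section 3. Section 4 gives algorithms, Section 5 proves the hardness result, and Section 6 treats the Newton equations.

Throughout, $n\ge2$, and $\|\cdot\|$ is the Euclidean or spectral norm. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$. We write $|A|_1$ for the sum of the magnitudes of the entries of $A$, and $A[J]$ for its principal submatrix indexed by $J$, with $\det A[\emptyset]=1$. The vector of ones is $e$, the unit vectors are $e_i$, and $\triangle$ denotes symmetric difference. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. We set

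$$c_n=\cot\frac{\pi}{4n}<\frac{4n}{\pi}.$$

## 2 Swaps and Their Volumes

Since $\mathcal A$ is maximal monotone, the map $(x,y)\mapsto x+y$ takes it bijectively onto $\mathbb R^n$. It therefore satisfies the following assumption, which is all that we use.

**Assumption 1** *The set $\mathcal A$ is a translate of an $n$-dimensional subspace $\mathcal V\subset\mathbb R^n\times\mathbb R^n$ such that $u^Tv\ge0$ for all $(u,v)\in\mathcal V$.*

If $(u,v)\in\mathcal V$ and $u+v=0$, then $u=v=0$. Hence we can write

$$\mathcal V=\{(Fw,Gw)\mid w\in\mathbb R^n\},\qquad F+G=I.$$

A *swap* is a set $S\subset\{1,\dots,n\}$. Let $F_S$ and $G_S$ be obtained by exchanging row $i$ of $F$ with row $i$ of $G$ for each $i\in S$, and define

$$\operatorname{vol}(S)=\det F_S.$$

The swap yields a standard form exactly when $\operatorname{vol}(S)\ne0$. We then call it *admissible*, and its matrix is the p.s.d. matrix $M^S=G_SF_S^{-1}$.

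**Lemma 2.1**

*(i) If $A$ and $B$ are nonnegative diagonal matrices, then $\det(AF+BG)\ge0$. The inequality is strict if their diagonals are positive.*

*(ii) The volumes of the $2^n$ swaps are nonnegative and sum to $1$.*

*(iii) If $S$ is admissible, then for every $J$,*

$$\det M^S[J]=\frac{\operatorname{vol}(S\triangle J)}{\operatorname{vol}(S)}. \tag{4}$$

*Proof.* Suppose that $A$ and $B$ have positive diagonals. If $(u,v)\in\mathcal V$ and $Au+Bv=0$, then $0\le u^Tv=-u^TB^{-1}Au$, so $u=v=0$. Thus $AF+BG$ is nonsingular. Its determinant is $1$ when $A=B=I$, and (i) follows by continuity.

Nonnegativity in (ii) is a case of (i). By linearity in each row, the volumes sum to $\det(F+G)=1$.

For (iii), note that $F_{S\triangle J}F_S^{-1}$ has the rows of $M^S$ in the positions $J$ and the rows of $I$ elsewhere. ∎

The volumes thus form a probability distribution. It is a nonsymmetric determinantal process of the kind studied in [7].

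We next record the properties of Murty's matrix.

**Lemma 2.2** *Let $\mathcal V$ be the graph of $U$. Every swap $S$ is admissible, and $M^S=\Sigma U\Sigma$ for a sign matrix $\Sigma$. Moreover,*

$$\sigma_k(U)=\cot\frac{(2k-1)\pi}{4n},\qquad \det(I+t^2U^TU)=\sum_{k=0}^n\binom{2n}{2k}t^{2k}. \tag{5}$$

*Unit left and right singular vectors for $\sigma_1(U)=c_n$ are given by*

$$(\bar a_i,\bar b_i)=\sqrt{2/n}\,(\cos\theta_i,\sin\theta_i),\qquad \theta_i=\frac{(2i-1)\pi}{4n}. \tag{6}$$

*Proof.* The equation $v=Uu$ is equivalent to

$$v_i-u_i=v_{i+1}+u_{i+1}\quad(i<n),\qquad v_n-u_n=0.$$

Swapping pair $i$ changes only the sign of the left side of equation $i$. Negating all pairs after the $i$-th restores the system. This proves the first claim.

Let $h=(2k-1)\pi/4n$, $a_i=\cos((2i-1)h)$, and $b_i=\sin((2i-1)h)$. Since $\cos 2nh=0$, telescoping gives

$$2\sum_{j>i}b_j=\frac{\cos 2ih}{\sin h}=a_i\cot h-b_i,\qquad 2\sum_{j<i}a_j=\frac{\sin((2i-2)h)}{\sin h}=b_i\cot h-a_i.$$

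Hence $Ub=(\cot h)a$ and $U^Ta=(\cot h)b$. The choices $k=1,\dots,n$ give $n$ distinct singular values. For $k=1$, the vector $b$ is $a$ in reverse order, so each has squared norm $n/2$.

Finally, $U+U^T=2ee^T$ has rank one, so $\det(I+t^2U^TU+s(U+U^T))$ is affine in $s$. At $s=\pm t$ it equals $\det(I\pm tU)^2=(1\pm t)^{2n}$. Averaging these two values gives the second formula in (5). ∎

## 3 Sharp Bounds

By (4), a swap of maximum volume yields a p.s.d. matrix whose principal minors all lie in $[0,1]$. In this section we compare such matrices with $U$. We start with a familiar determinant inequality.

**Lemma 3.1** *If $H$ is symmetric p.s.d. and $K$ is skew-symmetric, then $\det(H+K)\ge\det K$.*

*Proof.* After an orthogonal change of basis, $H$ is diagonal, and

$$\det(H+K)=\sum_J\det K[J]\prod_{i\notin J}H_{ii}.$$

Real skew-symmetric matrices have nonnegative determinants. Hence all terms are nonnegative, and one of them is $\det K$. ∎

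We call a matrix $N$ *dominated* if $|N_{ij}|+|N_{ji}|\le2$ for all $i$ and $j$, including $i=j$.

**Lemma 3.2** *Let $\rho\ge1$. If $M$ is p.s.d. and its principal minors of orders one and two are at most $\rho$, then $M/\rho$ is dominated.*

*Proof.* Let $H$ and $K$ be the symmetric and skew-symmetric parts of $M$. Then

$$|M_{ij}|+|M_{ji}|=2\max(|H_{ij}|,|K_{ij}|).$$

We have $H_{ij}^2\le M_{ii}M_{jj}\le\rho^2$. For $i\ne j$, Lemma 3.1 gives $K_{ij}^2\le\det M[\{i,j\}]\le\rho\le\rho^2$. ∎

The next proof orders points of the plane by angle, as in the proof of Pick's inequality for skew-symmetric matrices [14]. We write $\|\cdot\|_{p,s}$ for the operator norm from $\ell_p$ to $\ell_s$.

**Lemma 3.3** *If $N$ is dominated, then $\|N\|_{p,s}\le\|U\|_{p,s}$ for all $p,s\in[1,\infty]$.*

*Proof.* Given vectors $a^0$ and $b^0$, order the points $(|a_i^0|,|b_i^0|)$ by increasing polar angle, placing zero points anywhere. This gives a permutation matrix $\Pi$ and sign matrices $\Sigma_1,\Sigma_2$ such that $a=\Sigma_1\Pi a^0$ and $b=\Sigma_2\Pi b^0$ are nonnegative and

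$$a_ib_j\ge a_jb_i\qquad(i<j).$$

The matrix $\hat N=\Sigma_1\Pi N\Pi^T\Sigma_2$ is dominated, and $(a^0)^TNb^0=a^T\hat Nb$. Since $|\hat N_{ji}|\le2-\hat N_{ij}$, we have

$$a^T(U-\hat N)b\ \ge\ \sum_ia_ib_i(1-\hat N_{ii})+\sum_{i<j}(a_ib_j-a_jb_i)(2-\hat N_{ij})\ \ge\ 0. \tag{7}$$

Thus $(a^0)^TNb^0\le a^TUb$. Signed permutations preserve all $\ell_p$ norms, so the result follows by duality. ∎

Entry bounds say little about the smaller singular values. The following lemma controls all minors of a p.s.d. matrix by its principal minors.

**Lemma 3.4** *If $M$ is p.s.d., each coefficient of the polynomial $\det(I+t^2M^TM)$ is at most the corresponding coefficient of $\det(I+tM)^2$.*

*Proof.* Define

$$H=\begin{bmatrix}M+M^T&0\\0&0\end{bmatrix},\qquad K=\begin{bmatrix}0&M^T\\-M&0\end{bmatrix}.$$

Taking Schur complements of the lower right block, we obtain

$$\det(I+tK)=\det(I+t^2M^TM)$$

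and

$$\det(I+t(H+K))=\det\bigl(I+t(M+M^T)+t^2M^TM\bigr)=\det(I+tM)^2.$$

The coefficients of $t^j$ in these polynomials are the sums of the principal minors of order $j$ of $K$ and of $H+K$, respectively. Lemma 3.1 compares these sums term by term. ∎

We can now prove the main bounds.

**Theorem 3.5** *Suppose that Assumption 1 holds. Let $S$ be a swap of maximum volume, and let $M=M^S$. Then*

*(i) $M$ is dominated, and in particular $|M_{ij}|\le2$ for all $i,j$;*

*(ii) $\|M\|_{p,s}\le\|U\|_{p,s}$ for all $p,s\in[1,\infty]$, and in particular $\|M\|\le c_n$;*

*(iii) for $k=1,\dots,n$, the squares of all $k\times k$ minors of $M$ sum to at most $\binom{2n}{2k}$;*

*(iv) $\sum_k\sigma_k(M)^p\le\sum_k\sigma_k(U)^p$ for $0<p\le2$.*

*When $\mathcal V$ is the graph of $U$, every standard form attains all of these bounds.*

*Proof.* By Lemma 2.1, $S$ is admissible and the principal minors of $M$ lie in $[0,1]$. Parts (i) and (ii) follow from Lemmas 3.2 and 3.3.

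The coefficients of $\det(I+tM)$ are nonnegative and at most those of $(1+t)^n$. By Lemma 3.4, the coefficient of $t^{2k}$ in $\det(I+t^2M^TM)$ is therefore at most $\binom{2n}{2k}$. By the Cauchy–Binet formula, this coefficient is the sum in (iii).

The case $p=2$ of (iv) is the case $k=1$ of (iii). For $p<2$, part (iii) and (5) give

$$\sum_k\log(1+t^2\sigma_k(M)^2)\le\sum_k\log(1+t^2\sigma_k(U)^2).$$

Multiply by $t^{-p-1}$ and integrate over $(0,\infty)$. Since $\int_0^\infty\log(1+t^2\sigma^2)t^{-p-1}\,dt$ equals $\sigma^p$ times a finite positive constant, we obtain (iv).

The last assertion follows from Lemma 2.2. ∎

The sum in (iii) is the $k$-th elementary symmetric function of the numbers $\sigma_i(M)^2$. Hence $\sigma_k(M)^{2k}\le\binom{2n}{2k}\le(3n/k)^{2k}$, that is,

$$\sigma_k(M)\le 3n/k,\qquad k=1,\dots,n. \tag{8}$$

For comparison, (5) gives $\sigma_k(U)\ge n/(2k)$ for $k\le n/2$. The vector $q$ in (2) is controlled too: part (ii) gives $\|q\|\le\sqrt{1+c_n^2}\,\|(x,y)\|$ for every $(x,y)\in\mathcal A$, and so for every solution.

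We close this section by showing that a dominated matrix of nearly maximal norm is close to $U$. The linear dependence on $\eta$ in this estimate is needed in Section 4.

**Lemma 3.6** *Let $N$ be dominated, with nonnegative diagonal. Suppose that $\|N\|\ge(1-\eta)c_n$, where $0\le\eta\le1/(100n^3)$. Then there is a signed permutation matrix $P$ such that*

$$|PNP^T-U|_1\le3n^3\eta.$$

*Proof.* Apply the construction in the proof of Lemma 3.3 to leading unit singular vectors of $N$. We obtain nonnegative unit vectors $a,b$ with

$$(1-\eta)c_n\le a^T\hat Nb\le a^TUb\le c_n. \tag{9}$$

Let $\alpha,\beta\in[0,\pi/2]$ be the angles between $a$ and $\bar a$ and between $b$ and $\bar b$. By (5), $\sigma_2(U)\le c_n/3$. Therefore

$$1-\eta\le\cos\alpha\cos\beta+\tfrac13\sin\alpha\sin\beta\le1-\tfrac13(\sin^2\alpha+\sin^2\beta).$$

Since $\|a-\bar a\|^2=2(1-\cos\alpha)\le2\sin^2\alpha$, and similarly for $b$, it follows that

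$$\|a-\bar a\|^2+\|b-\bar b\|^2\le6\eta.$$

Each point $(a_i,b_i)$ thus lies within $\delta=\sqrt{6\eta}$ of the point (6), which has length $\sqrt{2/n}$. Consequently, each of the quantities $2a_ib_i$ and $a_ib_j-a_jb_i$ differs from its value at $(\bar a,\bar b)$ by at most

$$2\sqrt{2/n}\,\delta+\delta^2\le1/n^2.$$

Those values are $(2/n)\sin2\theta_i$ and, for $i<j$, $(2/n)\sin(\theta_j-\theta_i)$. Both are at least $(2/n)\sin(\pi/2n)\ge2/n^2$. Hence

$$a_ib_i\ge\frac1{2n^2},\qquad a_ib_j-a_jb_i\ge\frac1{n^2}\quad(i<j).$$

From (7), (9), and $|\hat N_{ji}|\le2-\hat N_{ij}$, we conclude that

$$|\hat N-U|_1\le\sum_i(1-\hat N_{ii})+2\sum_{i<j}(2-\hat N_{ij})\le2n^2c_n\eta\le3n^3\eta.$$

The right side is less than $1$, so $\hat N$ has positive diagonal. Since $N$ has nonnegative diagonal, $\Sigma_1=\Sigma_2$, and we take $P=\Sigma_1\Pi$. ∎

**Corollary 3.7** *Under Assumption 1, some standard form has $\|M\|<c_n$ unless $\mathcal V$ is obtained from the graph of $U$ by swapping, permuting, and negating pairs.*

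*Proof.* If the matrix of Theorem 3.5 has norm $c_n$, apply Lemma 3.6 with $\eta=0$. ∎

## 4 Finding a Good Swap

Theorem 3.5 involves a maximum over $2^n$ sets. We now show that its spectral bound can be met exactly in polynomial time, and that (8) can be met within a factor of two.

We take $F$ as the input; it is obtained from the data of (1) by Gaussian elimination. We count arithmetic operations and comparisons. The matrices we maintain have entries that are ratios of determinants formed from the input, so for rational data all numbers have polynomial length. The algorithms are therefore strongly polynomial.

The first method decides the indices one at a time. It is the method of conditional expectations, which Deshpande and Rademacher [5] applied to volume sampling.

**Theorem 4.1** *A swap with $\operatorname{vol}(S)\ge2^{-n}$ can be found in $O(n^3)$ operations. An admissible swap with*

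$$\sigma_k(M^S)\le6n/k,\qquad k=1,\dots,n, \tag{10}$$

*can be found in $O(n^3\log n)$ operations.*

*Proof.* A *partial swap* $\pi$ records, for an initial segment of the indices, which of them belong to $S$. For $t\ge0$, let $W_\pi(t)$ have the rows of $(F_S+tG_S)/(1+t)$ in the decided positions and the rows of $I$ elsewhere. Put $d_\pi(t)=\det W_\pi(t)$. By Lemma 2.1(i), $d_\pi(t)\ge0$, with strict inequality for $t>0$. Before any decision is made, $d_\pi(t)=1$.

The two candidates for the next row sum to a row of $I$. Hence the two extensions $\pi',\pi''$ of $\pi$ satisfy

$$d_\pi(t)=d_{\pi'}(t)+d_{\pi''}(t). \tag{11}$$

Always choosing the extension with the larger value at $t=0$ gives $\operatorname{vol}(S)\ge2^{-n}$.

For (10), let $m$ range over the powers $1,2,4,\dots$ that do not exceed $n$. We maintain the inequality

$$\sum_m\frac1{2m}\,d_\pi(m/n)<d_\pi(0). \tag{12}$$

It holds initially, and by (11) at least one extension preserves it. The final swap is therefore admissible. For $M=M^S$ we have $d_S(t)/d_S(0)=\det(I+tM)/(1+t)^n$, so (12) implies

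$$\det\bigl(I+(m/n)M\bigr)\le2m(1+m/n)^n\le2m\exp(m)\le6^m.$$

Given $k$, choose $m$ with $m\le k<2m$, and set $t=m/n$. By Lemma 3.4,

$$(t\sigma_k(M))^k\le\det(I+t^2M^TM)^{1/2}\le\det(I+tM)\le6^m.$$

By convexity, $6^s\le6s$ on $[1/2,1]$. Taking $s=m/k$ gives $t\sigma_k(M)\le6m/k$, which is (10).

Each decision changes one row of each matrix $W_\pi(t)$ in use, and the chosen matrices are nonsingular. Each inverse and determinant can thus be updated in $O(n^2)$ operations. The first procedure uses one value of $t$, and the second uses $O(\log n)$ values. ∎

The second method is a steepest ascent on the volume. Exchanges of one or two indices are also used in [10], and Anari and Vuong [1] use two-element exchanges to approximate largest minors of nonsymmetric p.s.d. matrices. Our method stops after a fixed number of steps and need not reach a local maximum.

> **Given** an integer $K\ge1$ and a swap $S_0$ with $\operatorname{vol}(S_0)\ge2^{-n}$;
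>
> **for** $k=0,1,\dots,K-1$
>
> &emsp;choose $J$ with $0\le|J|\le2$ to maximize $\det M^{S_k}[J]$;
>
> &emsp;$\eta_k\leftarrow\det M^{S_k}[J]-1$;&emsp;$S_{k+1}\leftarrow S_k\triangle J$;
>
> **end for**
>
> **return** a swap $S_k$ for which $\eta_k$ is smallest.

Each step is a principal pivot of order at most two and costs $O(n^2)$ operations. Since $J=\emptyset$ is allowed, $\eta_k\ge0$. The analysis uses the spread of the volumes,

$$R=\log\frac{\max_S\operatorname{vol}(S)}{\min_S\operatorname{vol}(S)}\in[0,\infty].$$

**Lemma 4.2** *If $\|M^{S_k}\|>c_n$, then $\eta_k>0$ and $\eta_k\ge\min(1,R)/(100n^3)$.*

*Proof.* Write $M=M^{S_k}$ and $\eta=\eta_k$. By Lemma 3.2, $N=M/(1+\eta)$ is dominated, so $\eta>0$ by Lemma 3.3. We may assume that $\eta<1/(100n^3)$.

Since $\|N\|\ge(1-\eta)c_n$ and $|N|_1\le n^2$, Lemma 3.6 gives a signed permutation $P$ such that $E=PMP^T-U$ satisfies

$$\tau:=|E|_1\le3n^3\eta+n^2\eta\le4n^3\eta\le1/25.$$

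For nonempty $J$, the matrix $U[J]$ has the form (3), so its determinant is $1$. Its inverse is its standard form for the full swap, and by Lemma 2.2 it has entries of magnitude at most $2$.

Let $Z=E[J]\,U[J]^{-1}$, and let $\tau_i$ be the $\ell_1$ norm of row $i$ of $E$. Then $|Z_{ij}|\le2\tau_i$. It follows that $Z$ has spectral radius at most $2\tau$ and that $|\operatorname{tr}Z^\ell|\le(2\tau)^\ell$ for all $\ell\ge1$. Therefore

$$\bigl|\log\det(U+E)[J]\bigr|=|\log\det(I+Z)|\le\sum_{\ell\ge1}\frac{(2\tau)^\ell}{\ell}\le3\tau.$$

The principal minors of $U+E$ are those of $M$. By (4), $R\le6\tau\le24n^3\eta$, which proves the claim. ∎

**Theorem 4.3** *Let $S$ be the swap returned by the algorithm.*

*(i) If $0<\epsilon\le1$ and $K=\lceil n/\epsilon\rceil$, then $M^S/(1+\epsilon)$ is dominated. The total cost is $O(n^3/\epsilon)$ operations.*

*(ii) If $K=200n^4$, then $\|M^S\|\le c_n$. The total cost is $O(n^6)$ operations.*

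*Proof.* Let $\eta=\min_k\eta_k$. By (4),

$$K\log(1+\eta)\le\log\frac{\operatorname{vol}(S_K)}{\operatorname{vol}(S_0)}\le\min(n\log2,R).$$

In case (i), we have $1+\eta\le2^\epsilon\le1+\epsilon$, and Lemma 3.2 applies.

In case (ii), we have $\log(1+\eta)\le\min(1,R)/(200n^3)$. Since $\eta<2\log(1+\eta)$ for $0<\eta\le1$, either $\eta=0$ or $\eta<\min(1,R)/(100n^3)$. In both cases Lemma 4.2 gives $\|M^S\|\le c_n$. ∎

## 5 Hardness of the Exact Entry Bound

Theorem 4.3(i) produces entries of magnitude at most $2(1+\epsilon)$. In this section we show that removing $\epsilon$ is as hard as any problem in PLS, the class of polynomial local search problems.

Given symmetric nonnegative integer weights $w_{ij}$ with $w_{ii}=0$, let $\operatorname{cut}(J)=\sum_{i\in J,\,j\notin J}w_{ij}$. Schäffer and Yannakakis [16] proved that it is PLS-complete to find a set $J$ with

$$\operatorname{cut}(J\triangle\{i\})\le\operatorname{cut}(J)\quad\text{for all }i. \tag{13}$$

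**Theorem 5.1** *Given a rational p.s.d. matrix $M$, the problem of finding a standard form of (2) whose entries have magnitude at most $2$ is PLS-complete.*

*Proof.* Consider maximizing $\det M[S]$, where the neighbors of $S$ are the empty set and the sets $S\triangle J$ with $|J|\le2$. Every local maximum is admissible, and it solves our problem by (4) and Lemma 3.2. Hence the problem reduces to one in PLS.

For hardness, take weights on $n$ vertices. Put $d_i=\sum_jw_{ij}$, and define $E$ by $E_{ii}=0$ and $E_{ij}=2w_{ij}$, $E_{ji}=1$ for $i<j$. Set

$$\Gamma=\prod_i\Bigl(1+d_i+\sum_jE_{ij}\Bigr),\qquad \delta=\frac1{4\Gamma},\qquad C=I+\delta E+\delta^2\operatorname{diag}(d).$$

These numbers have polynomial length, and $C$ is positive definite because $\|\delta E\|\le1/4$. Expanding in powers of $\delta$, we find that

$$\det C[J]=1+\delta^2\Bigl(\sum_{i\in J}d_i-\sum_{i,j\in J,\ i<j}E_{ij}E_{ji}\Bigr)+\delta^3r_J=1+\delta^2\operatorname{cut}(J)+\delta^3r_J.$$

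Here $|r_J|\le\Gamma$, because $\Gamma$ bounds the sum of the magnitudes of all coefficients in the expansion. Cuts are integers and $|\delta r_J|\le1/4$, so a larger cut has a larger determinant. Thus (13) follows from

$$\det C[J\triangle\{i\}]\le\det C[J]\quad\text{for all }i. \tag{14}$$

Let $C^J$ be the matrix obtained from the graph of $C$ by the swap $J$. It exists for every $J$, and by (4), condition (14) says that $C^J_{ii}\le1$ for all $i$.

Now define

$$M(C)=\begin{bmatrix}C&C+I\\C-I&C\end{bmatrix}.$$

Its quadratic form at $(u,u')$ is $(u+u')^TC(u+u')$, so it is p.s.d. It maps $(u,u')$ to $(v,v')$ if and only if there is a pair $(\xi,\zeta)$ with $\zeta=C\xi$ such that

$$u_i+u_i'=v_i-v_i'=\xi_i,\qquad v_i-u_i'=u_i+v_i'=\zeta_i,\qquad i=1,\dots,n. \tag{15}$$

Exchanging $u_i'$ with $v_i'$ has the same effect on (15) as exchanging $\xi_i$ with $\zeta_i$. So does exchanging $u_i$ with $v_i$ and then negating $(u_i',v_i')$.

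Consequently, every standard form of $M(C)$ has the matrix $\Sigma M(C^J)\Sigma$, where $\Sigma$ is a sign matrix and $J$ consists of those $i$ for which exactly one of the two pairs is swapped. The $(i,n+i)$ entry of this matrix has magnitude $1+C^J_{ii}$. If all entries have magnitude at most $2$, then $J$ satisfies (14), and hence (13). ∎

## 6 Application to the Newton Equations

Let $(x,y)>0$ be any iterate, feasible or not, and put $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $D=X^{-1/2}Y^{1/2}$. The safe and fast steps $(u,v)$ of [20] are both determined by conditions of the form

$$(x+u,y+v)\in\mathcal A,\qquad Du+D^{-1}v=g,$$

for a known vector $g$. The scaled subspace

$$\mathcal V_D=\{(Du,D^{-1}v)\mid(u,v)\in\mathcal V\}$$

again satisfies Assumption 1. Let $\tilde M$ be its matrix for an admissible swap $S$. Set $w_i=D_{ii}u_i$ for $i\notin S$ and $w_i=v_i/D_{ii}$ for $i\in S$. The step equations then reduce to

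$$Aw=r,\qquad A=I+\tilde M, \tag{16}$$

for a known vector $r$. Since $\tilde M$ is p.s.d., all singular values of $A$ are at least $1$. Theorem 3.5 therefore gives a swap for which $A$ has condition number at most $1+c_n$, whatever the data and the iterate.

The decay of the singular values gives a better iteration bound than this condition number does. We treat the large eigenvalues separately, following Axelsson and Lindskog [4].

**Theorem 6.1** *Suppose that Assumption 1 holds, that $(x,y)>0$, and that $S$ is the swap satisfying (10) that Theorem 4.1 computes for $\mathcal V_D$. Apply conjugate gradients in exact arithmetic to $AA^T\zeta=r$, starting from $\zeta^0=0$, and set $w^j=A^T\zeta^j$. Then for every $r$ and every $\epsilon\in(0,1)$,*

$$\|w^j-A^{-1}r\|\le\epsilon\|A^{-1}r\|\qquad\text{whenever}\qquad j\ge1+4\sqrt{n\log(2/\epsilon)}.$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_n\ge1$ be the eigenvalues of $AA^T$. The error in $w^j$ is the energy norm of the error in $\zeta^j$. Hence the relative error is at most $\max_i|p(\lambda_i)|$, for any polynomial $p$ of degree at most $j$ with $p(0)=1$.

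Put $L=\log(2/\epsilon)$ and $k=\lceil\sqrt{3nL}\,\rceil$. If $k>n$, then $j\ge n$ and the method has terminated. Otherwise $L\le n$, and by (10) the eigenvalues $\lambda_k,\dots,\lambda_n$ lie in $[1,\kappa^2]$, where $\kappa=1+6n/k$.

Let $\ell=\lceil\kappa L/2\rceil$. The Chebyshev polynomial of degree $\ell$ for $[1,\kappa^2]$, normalized to equal $1$ at zero, is bounded on that interval by

$$2\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^\ell\le2\exp(-2\ell/\kappa)\le\epsilon.$$

Multiply it by $\prod_{i<k}(1-\lambda/\lambda_i)$. The product vanishes at $\lambda_1,\dots,\lambda_{k-1}$ and has magnitude at most $\epsilon$ at the other eigenvalues. Its degree is

$$k-1+\ell\le1+2\sqrt{3nL}+L/2\le1+4\sqrt{nL},$$

as required. ∎

For an LP in standard form, the admissible swaps are the bases. If $T$ is the scaled tableau, then

$$\tilde M=\begin{bmatrix}0&-T\\T^T&0\end{bmatrix},\qquad AA^T=\begin{bmatrix}I+TT^T&0\\0&I+T^TT\end{bmatrix}.$$

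The block $I+TT^T$ is the basis-preconditioned normal matrix. Thus Theorem 6.1 also bounds the iteration count for the usual preconditioned normal equations, with the error measured in the energy norm.

For general monotone problems, no other choice of swap or Krylov method improves the order of this bound, until it reaches the trivial order $n$.

**Theorem 6.2** *Let $\mathcal V$ be the graph of $U$, and let $x=y=e$. For every swap there is a right-hand side $r\neq0$ in (16) with the following property. Suppose that $w$ is formed from $r$ by linear combinations and $j$ multiplications by $A$ or $A^T$, and that $\|w-A^{-1}r\|\le\epsilon\|A^{-1}r\|$, where $0<\epsilon<1$. Then*

$$j+1\ge\min\Bigl(n/2,\ \sqrt{n\log(1/\epsilon)}\Bigr).$$

*Proof.* By Lemma 2.2, $A=\Sigma(I+U)\Sigma$. Take $r=2\Sigma e$. After changing the signs of the coordinates, we may assume that $\Sigma=I$, so that $A^{-1}r=e_n$. We have

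$$(Aw)_i=2\sum_{l\ge i}w_l,\qquad(A^Tw)_i=2\sum_{l\le i}w_l.$$

If $w_i$ is a polynomial in $i$, each of these operations raises its degree by at most one. The computed vector is therefore a polynomial in $i$ of degree less than $m=j+1$. We may assume that $m\le n/2$.

The discrete Chebyshev polynomials on $n$ equally spaced points are orthogonal for the counting measure. In the normalization of [19, Section 2.8], the one of degree $l$ has squared norm $(n+l)!/((2l+1)(n-l-1)!)$, and its magnitude at either endpoint is $(n-1)!/(n-l-1)!$. The squared length of the projection of $e_n$ on this polynomial is thus

$$\frac{(2l+1)\,((n-1)!)^2}{(n+l)!\,(n-l-1)!}=\rho_l-\rho_{l+1},\qquad\text{where}\quad\rho_l=\prod_{i=1}^l\frac{n-i}{n+i-1}.$$

Summing over $l<m$ shows that the squared distance from $e_n$ to the polynomials of degree less than $m$ is $\rho_m$. Hence $\epsilon^2\ge\rho_m$, and

$$2\log\frac1\epsilon\le\sum_{i=1}^m\log\Bigl(1+\frac{2i-1}{n-i}\Bigr)\le\frac{m^2}{n-m}\le\frac{2m^2}{n}.$$

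This gives $m\ge\sqrt{n\log(1/\epsilon)}$. ∎

Computing the swap in Theorem 6.1 costs more than one dense factorization, so the theorem is a guarantee on the preconditioner and does not by itself give a faster interior-point method. A swap can be reused, however. If each ratio $x_i/y_i$ changes by a factor between $1/\theta$ and $\theta$, then $\tilde M$ is multiplied on both sides by a diagonal matrix of norm at most $\sqrt\theta$, and the bounds (10) grow by at most the factor $\theta$.

We do not know whether Theorem 3.5(iv) holds for $2<p<\infty$.
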